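# Reversing the Decision-Aware Critic: Hidden Risk Aversion and Global Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-critic (AC) methods often use critics that cannot represent the true values. The decision-aware AC method of Vaswani et al. (2023) trains such a critic with an asymmetric loss, and provably finds the better of two bandit arms. We ask what this method optimizes under misspecification, and whether its asymmetry points the right way. We show that in contextual bandits, and in MDPs with the occupancy representation, it is an exact ascent method for a *risk-averse* objective. With three arms it can end below its initial return while squared losses find the optimum, and its state-wise form can oscillate forever in MDPs. We then reverse the asymmetry. With exact loss evaluations, the reversed method converges linearly in every finite discounted MDP with unique optimal actions and a fully supported start distribution. The only expressivity requirement is that some function in the critic class ranks the optimal action first in each state. Finally, we characterize the convex regression losses that enjoy such a guarantee in $K$-armed bandits. For the reversed loss with parameter $c$ and gap $\Delta$, the sharp threshold is $c\Delta=\log(K-1)$.

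## 1 Introduction

Policy gradient methods improve a policy using estimates of its action values. In AC methods these estimates come from a fitted critic, usually with too little capacity to be accurate everywhere. The critic loss then decides which errors are made, and hence which policy is learned. Vaswani et al. [1] derive a *decision-aware* loss from a lower bound on the return. For the direct policy representation, it charges exponentially for over-estimation and linearly for under-estimation. They prove convergence to a neighbourhood of a stationary point, and convergence to the optimal arm in two-armed bandits with a linear critic. Neither result says where the method goes when the critic error stays large.

Global guarantees for related methods need more than a representable optimal policy. Bounds for natural policy gradient (NPG) contain an additive approximation or transfer error [2, 3]. Li et al. [4] minimize a two-sided, worst-case version of this error, and Naskar et al. [5] assume a one-sided bound on it. In both analyses the error remains additive. Sherman et al. [6] instead require a convex, gradient-dominated policy class. Closest to our work are results for single-state bandits that allow large approximation error. Mei et al. [7] show that least-squares NPG converges exactly when the projected reward keeps the best arm on top. For softmax policy gradient, [7, 8] require features that preserve the entire reward ordering and satisfy further geometric conditions. We show that with the right loss, it suffices that the optimal policy can be represented. Our contributions are as follows.

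**A hidden objective**: In Sec. 4.1, we show that the method of [1] monotonically improves a risk-averse utility, in contextual bandits and for the occupancy representation. Its critic errors telescope, which removes the error floor from its convergence bound in these settings.

**Global convergence by reversing the loss**: In Sec. 4.2, we prove that the reversed loss gives linear convergence in discounted MDPs, for linear or nonlinear critics and with no bound on the approximation error. For linear critics, our expressivity condition is also necessary.

**A characterization of critic losses**: In Sec. 5.1, we determine which convex losses find the best arm for all features that can represent it. The loss must penalize *under*-estimation more heavily, by a factor growing with $K$. This excludes the loss of [1] and every symmetric loss.

**Limits of state-wise losses**: In Sec. 5.2, we show that the direct-representation method of [1] need not converge in MDPs. We also show that no state-wise loss achieves the guarantee of Sec. 4.2 with shared parameters, although the reversed one succeeds with layer-wise critics.

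## 2 Problem Formulation

We consider a finite MDP $\langle\mathcal S,\mathcal A,P,r,\rho,\gamma\rangle$ with rewards in $[0,1]$ and $\gamma\in[0,1)$. The case $\gamma=0$ is a contextual bandit. Let $d^\pi$ and $\mu^\pi$ be the normalized state and state-action occupancy measures, and let $Q^\pi$ and $A^\pi$ be the action-value and advantage functions. We use the normalized return $J(\pi)=\langle\mu^\pi,r\rangle$, with maximum $J^*$. Thus $J(q)-J(\pi)=\langle\mu^q,A^\pi\rangle$ for all policies $q,\pi$.

Unless stated otherwise, $\underline d:=(1-\gamma)\min_s\rho(s)>0$ and the initial policy $\pi_0$ has full support. In results about reaching the optimal policy $\pi^*$, each state has a unique optimal action $a^*(s)$. We write $\mathrm{gap}(s,a)=V^*(s)-Q^*(s,a)$, and let $\Delta>0$ be a lower bound on the gaps of suboptimal actions.

The critic class $\mathcal F\subseteq\mathbb R^{\mathcal S\times\mathcal A}$ is *star-shaped*: if $f\in\mathcal F$ and $\lambda\in[0,1]$, then $\lambda f\in\mathcal F$. Examples are linear classes, norm balls, and networks with a linear output layer. All losses are evaluated exactly, and we assume that their minima are attained.

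**Assumption 1.** Some $f^*\in\mathcal F$ has positive margins $m(s,a):=f^*(s,a^*(s))-f^*(s,a)$ for all $s$ and $a\ne a^*(s)$.

After shrinking $f^*$, its margins lie in $[m_0,\Delta/2]$ for some $m_0>0$. To set step-sizes, we also need a constant $B\ge m_0$ such that, at every policy, the fitted critic satisfies $|f(s,a)-f(s,a')|\le B$. Such a $B$ exists for compact classes, and for unconstrained linear classes when $\gamma=0$ (Lemma 2).

## 3 Methodology

### 3.1 Decision-aware actor-critic

We instantiate the framework of [1] with policies represented by their occupancy measures. The mirror map is the negative conditional entropy [9], whose Bregman divergence is
$$D(q\|\pi)=\sum_s d^q(s)\,\mathrm{KL}\big(q(\cdot|s)\,\|\,\pi(\cdot|s)\big).$$
For $u\in\mathbb R^{\mathcal S\times\mathcal A}$, define
$$\Psi_\pi(u)=\max_q\big\{\langle\mu^q,u\rangle-D(q\|\pi)\big\},$$
and denote the maximizer by $\pi^u$. If $\gamma=0$, then $\Psi_\pi(u)=\mathbb E_{s\sim\rho}\log\mathbb E_{a\sim\pi}e^{u(s,a)}$ and $\pi^u\propto\pi e^u$. For $\beta\neq0$, let
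$$\mathcal L^\beta_\pi(g)=\frac{\Psi_\pi(\beta(r-g))-\beta\langle\mu^\pi,r-g\rangle}{|\beta|},\qquad U_\beta(\pi)=\frac{\Psi_\pi(\beta r)}{\beta}.\tag{1}$$
The loss $\mathcal L^\beta_\pi$ is convex and non-negative.

In this representation $J$ is linear with gradient $r$, and the critic $g$ models this gradient. For $c>0$, $\eta\in(0,\infty]$ and $\frac1\zeta=\frac1\eta+\frac1c$, Algorithm 1 of [1] with an exact actor step becomes
$$g_t\in\arg\min_{g\in\mathcal F}\mathcal L^{-c}_{\pi_t}(g),\qquad \pi_{t+1}=\pi_t^{\zeta g_t}.\tag{DA}$$
For $\gamma=0$, this is precisely the direct-representation method of [1, Prop. 4].

### 3.2 Reversing the asymmetry

We replace $-c$ by $+c$, apply the loss to the estimated advantage $\bar f(s,a)=f(s,a)-\mathbb E_{a'\sim\pi_t(\cdot|s)}f(s,a')$, and use the standard multiplicative actor with step-size $\zeta>0$:
$$f_t\in\arg\min_{f\in\mathcal F}\mathcal L^{c}_{\pi_t}(\bar f),\qquad \pi_{t+1}(a|s)\propto\pi_t(a|s)\,e^{\zeta f_t(s,a)}.\tag{RDA}$$
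If $\mathcal F$ is linear, the policies are log-linear. For $\gamma=0$, the updates (DA) and (RDA) differ only in the sign of $c$.

The reversed loss can be written as
$$\mathcal L^c_\pi(\bar f)=\max_q\Big\{\langle\mu^q,A^\pi-\bar f\rangle-\tfrac1cD(q\|\pi)\Big\}.\tag{2}$$
It vanishes at $\bar f=A^\pi$, in which case the actor performs an NPG step. The original loss protects against over-valuing the next policy, whereas (2) protects against under-valuing the optimal one.

## 4 Theoretical Guarantees

We first identify the objective of (DA), and then prove global convergence of (RDA). The proofs are in App. B.

### 4.1 What the decision-aware method optimizes

**Proposition 1.** Write $\mathcal L=\mathcal L^{-c}$. For any fully supported $\pi$, any $g$, and $\pi'=\pi^{\zeta g}$,
$$J(\pi')=\Big[J(\pi)+\langle\mu^{\pi'}-\mu^\pi,g\rangle-\tfrac1cD(\pi'\|\pi)-\mathcal L_\pi(g)\Big]+\mathcal L_{\pi'}\big((1-\tfrac\zeta c)g\big),\tag{3}$$
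$$U_{-c}(\pi')-U_{-c}(\pi)=\tfrac1cD(\pi\|\pi')+\mathcal L_\pi(0)-\mathcal L_\pi\big(\tfrac\zeta cg\big).\tag{4}$$
Consequently, with $G_t:=\mathcal L_{\pi_t}(0)-\mathcal L_{\pi_t}(g_t)\ge0$, the iterates of (DA) satisfy
$$U_{-c}(\pi_{t+1})\ge U_{-c}(\pi_t)+\tfrac1cD(\pi_t\|\pi_{t+1})+\tfrac\zeta cG_t,\tag{5}$$
$$\sum_{t=0}^\infty\Big[\tfrac1\zeta D(\pi_t\|\pi_{t+1})+\tfrac1\eta D(\pi_{t+1}\|\pi_t)\Big]\le J^*-J(\pi_0)+\mathcal L_{\pi_0}(g_0).\tag{6}$$
If $\mathcal F$ is linear, then $G_t=0$ if and only if $f=0$ is a stationary point of $f\mapsto U_{-c}(\pi_t^f)$ on $\mathcal F$.

The bracket in (3) is the lower bound of [1, Prop. 1] with $\eta=\infty$. Its slack is itself a critic loss at the next policy, so the errors telescope. Where [1, Prop. 3] pays for the critic error at every iteration, (6) pays only once.

By (5), the stationarity measure $\min_{t<T}G_t$ is $O(1/T)$. However, it measures stationarity of $U_{-c}$ rather than $J$. For $\gamma=0$,
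$$U_{-c}(\pi)=-\tfrac1c\,\mathbb E_s\log\mathbb E_{a\sim\pi}e^{-cr(s,a)}.$$
The method therefore treats actions that its critic cannot separate as a gamble, and avoids them even when all rewards are deterministic.

### 4.2 Global convergence of the reversed method

Let $D_0=D(\pi^*\|\pi_0)$, which equals $\log|\mathcal A|$ for uniform $\pi_0$.

**Proposition 2.** Under Assumption 1, (RDA) satisfies the following.

**(a)** For every $c>0$, $\zeta\le\frac{(1-\gamma)m_0}{2B^2}$ and $T\ge1$,
$$\min_{t<T}\,[J^*-J(\pi_t)]\le\frac{2D_0}{(1-\gamma)^2m_0}\Big(\frac1c+\frac1{\zeta T}\Big).$$

**(b)** Suppose that $\xi:=c\Delta-D_0/\underline d>0$, and let $\sigma=\frac{\underline d^{\,2}m_0\,\xi\,(1-e^{-\xi/2})}{2c\Delta}$. For $\zeta\le\frac{\sigma}{2B^2}$ and every $t$,
$$\max_s\,[1-\pi_t(a^*(s)|s)]\le\frac{2D_0}{\zeta\sigma}\exp\Big(-\frac{\zeta\sigma t}{4\max\{1,D_0\}}\Big).$$

Neither bound contains an approximation error. Part (a) has no concentrability coefficient and no explicit dependence on $|\mathcal S|$. Its $1/c$ term can be made arbitrarily small without changing the step-size. In part (b), the threshold on $c$ does not depend on the critic class, which affects only the step-size and the rate.

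For linear classes, Assumption 1 cannot be weakened. Any choice of critics gives $\pi_t\propto\pi_0e^f$ for some $f\in\mathcal F$, and $\pi_t\to\pi^*$ forces the margins of $f$ to become positive.

Part (a) uses the KL potential of [2]. Part (b) uses the risk-seeking utility $U_c$ and the expectation-maximization bound underlying [10, 11]. For this utility, Jiang et al. [12] prove a one-step improvement in tabular bandits. Our additional step shows that, above an explicit level of $U_c$, *every* function with positive margins is a descent direction for the critic loss.

## 5 Instantiating the analysis for state-wise losses

Let $\ell$ be strictly convex and differentiable with $\ell'(0)=0$. We call the following the *$\ell$-method*:
$$f_t\in\arg\min_{f\in\mathcal F}\ \mathbb E_{s\sim d^{\pi_t}}\min_{b\in\mathbb R}\mathbb E_{a\sim\pi_t}\,\ell\big(Q^{\pi_t}(s,a)-f(s,a)-b\big),\qquad\pi_{t+1}\propto\pi_te^{\zeta f_t}.$$
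The choice $\ell(u)=u^2$ gives the squared advantage loss (Adv-MSE) of [1]. For the LINEX loss $\ell_\beta(u)=(e^{\beta u}-\beta u-1)/|\beta|$ of [13] and a residual $\delta$, the optimal intercept is $b=\frac1\beta\log\mathbb Ee^{\beta\delta}$. The inner minimum is then $(\log\mathbb Ee^{\beta\delta}-\beta\,\mathbb E\delta)/|\beta|$.

Hence the $\ell_{-c}$-method is the direct-representation method of [1] for every $\gamma$, and the $\ell_c$-method is (RDA) when $\gamma=0$. Expectile and LINEX regression have been used to fit state values to a soft maximum of $Q$ [14, 15]. Here they fit the action-dependent critic that drives the actor.

### 5.1 Multi-armed bandits

Let $r_1>r_2\ge\dots\ge r_K$ and $\Delta=r_1-r_2$. Denote by $b(\pi)$ the best constant fit to the rewards, that is, the root of $\sum_a\pi(a)\,\ell'(r_a-b)=0$.

**Proposition 3.**

**(a)** If $b(\pi_0)>r_2$, then for every compact or linear class satisfying Assumption 1, the $\ell$-method converges to arm 1 for all sufficiently small $\zeta$.

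**(b)** If $b(\pi_0)<r_2$, take the one-dimensional linear class with features $x=(1,0,1-\varepsilon,\dots,1-\varepsilon)$, which satisfies Assumption 1. For sufficiently small $\varepsilon>0$, the $\ell$-method converges to arm 2 for every $\zeta>0$.

For $K=2$, every loss falls under (a). The two-armed guarantee of [1, App. E.1] thus reflects the free intercept in the loss rather than its asymmetry.

Now let $K\ge3$ and let $\pi_0$ be uniform. Among rewards with gap $\Delta$, the sum $\sum_a\ell'(r_a-r_2)$ is smallest at $r=(1,1-\Delta,0,\dots,0)$. So the $\ell$-method succeeds on all instances with gap $\Delta$ that satisfy Assumption 1 if
$$\ell'(\Delta)>(K-2)\,|\ell'(\Delta-1)|,\tag{7}$$
and fails on one of them if the opposite strict inequality holds. For $\Delta<\frac12$, every symmetric loss fails, and so does $\ell_{-c}$ for every $c>0$.

For the reversed loss, (7) reads
$$e^{c\Delta}-1>(K-2)\big(1-e^{-c(1-\Delta)}\big),$$
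which holds whenever $c\Delta\ge\log(K-1)$. This constant is optimal: fixing any smaller value of $c\Delta$ and letting $\Delta\to0$ reverses the inequality.

In particular, distinct features on the unit circle satisfy Assumption 1 whichever arm is best. With the reversed loss, *two fixed features therefore suffice for any number of arms*.

The next example reverses the comparison in [1, Prop. 5]. Let $v_c=-\frac1c\log\frac{1+e^{-c}}2$, and note that $0<v_c<\frac12$.

**Proposition 4.** Fix $c>0$ and $v\in(v_c,\frac12)$. Take $r=(1,v,0)$, features $x=(1,0,1-\varepsilon)$ with $\varepsilon>0$ small, and uniform $\pi_0$. For every $\zeta>0$, both Adv-MSE and the squared loss without an intercept converge to arm 1. The decision-aware method converges to arm 2, whose reward is below $J(\pi_0)$.

### 5.2 Markov decision processes

For $\gamma>0$, the state-wise method of [1] is risk-averse about the current action but risk-neutral about later ones. This inconsistency can prevent convergence.

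**Proposition 5.** For every $c>0$ and $\gamma\in(0,1)$, there is a four-state MDP with a single start state and a two-dimensional linear critic with the following property. For every $\zeta>0$ and every log-linear initial policy with parameter $\theta_0\ne0$, the $\ell_{-c}$-method satisfies $D(\pi_t\|\pi_{t+1})\not\to0$.

Thus no bounded objective satisfies the analogue of (5) for this method. The next result explains why (RDA) uses the occupancy loss, and gives a setting where ordinary policy evaluation suffices.

**Proposition 6.**

**(a)** Suppose that $|\mathcal A|=2$ and $A^{\pi_0}(s,a^*(s))<0$ for some $s$. For every $\ell$, there is a one-dimensional linear class satisfying Assumption 1 for which the $\ell$-method never leaves $\pi_0$.

**(b)** Consider an undiscounted MDP with $H$ layers, each with its own compact class satisfying Assumption 1. Let $\pi_0$ be uniform and visit every state with probability at least $d_0>0$. Take $c\ge4\log|\mathcal A|/(d_0\Delta)$, and run the $\ell_c$-method on one layer at a time, from last to first. For sufficiently small $\zeta$, running $O(\log(1/\epsilon))$ iterations per layer gives $\pi(a^*(s)|s)\ge1-\epsilon$ in every state.

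The backward schedule in (b) is that of [16]. The hidden constant depends on the instance and on $\zeta$.

## 6 Discussion

Under misspecification, the direction of a critic's asymmetry determines what the actor optimizes. Penalizing over-estimation yields risk-averse ascent. Penalizing under-estimation strongly enough finds the optimal policy whenever it can be represented.

These results concern exact optimization dynamics. For $\gamma>0$, evaluating (2) requires solving a soft Bellman equation, so Prop. 2 is not a computational improvement over planning. We give no sample complexity bound, and exponential losses with large $c$ may be costly to estimate. The threshold is proved sharp only for a single state, and we do not analyze the softmax-representation loss of [1]. Finite-sample versions of Props. 2 and 6 are a natural next step.

---

# Supplementary material

**Organization of the Appendix.** App. A collects standard facts about $\Psi_\pi$. App. B and App. C prove the results of Sec. 4 and Sec. 5, respectively.

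## A Definitions and soft Bellman identities

For $W\in\mathbb R^{\mathcal S}$, call $W(s)-\gamma(PW)(s,a)$ a *shaping term*. The flow constraints give $\langle\mu^q,W-\gamma PW\rangle=(1-\gamma)\langle\rho,W\rangle$ for every policy $q$. The following facts are standard in regularized MDPs [9].

**Lemma 1.** Let $\pi$ have full support, and let $W$ be the unique solution of
$$W(s)=\log\sum_a\pi(a|s)\,e^{u(s,a)+\gamma(PW)(s,a)}.$$
Then $\pi^u=\pi\,e^{u+\gamma PW-W}$, and:

1. For every $q$, $\ \langle\mu^q,u\rangle-D(q\|\pi)=\Psi_\pi(u)-D(q\|\pi^u)$.
2. For every $w$, $\ \Psi_{\pi^u}(w)=\Psi_\pi(u+w)-\Psi_\pi(u)$.
3. $\Psi_\pi$ is convex and non-decreasing, with gradient $\mu^{\pi^u}$ at $u$. Adding a shaping term to $u$ does not change $\pi^u$.
4. If $u\le0$, then $\Psi_\pi(u)/\underline d\le W\le0$.

*Proof.* The map defining $W$ is a $\gamma$-contraction, and $p=\pi e^{u+\gamma PW-W}$ is a policy. For every $q$,
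$$D(q\|\pi)-D(q\|p)=\langle\mu^q,\log(p/\pi)\rangle=\langle\mu^q,u\rangle-(1-\gamma)\langle\rho,W\rangle.$$
Hence $p$ is the unique maximizer, $\Psi_\pi(u)=(1-\gamma)\langle\rho,W\rangle$, and item 1 holds. Adding $\langle\mu^q,w\rangle$ to item 1 and maximizing over $q$ gives item 2. Item 3 holds because $\Psi_\pi$ is a maximum of non-decreasing affine functions with a unique maximizer, and shaping shifts all of them equally. If $u\le0$, the contraction preserves non-positive functions. So $W\le0$, and $(1-\gamma)\langle\rho,W\rangle\le\underline d\,W(s)$ for each $s$. ∎

## B Proofs for Sec. 4

### B.1 Proof of Proposition 1

Write $\mu=\mu^\pi$ and $\mu'=\mu^{\pi'}$. Lemma 1(1), applied with $q=\pi'$ and with $q=\pi$, gives
$$\Psi_\pi(\zeta g)=\zeta\langle\mu',g\rangle-D(\pi'\|\pi)=\zeta\langle\mu,g\rangle+D(\pi\|\pi').\tag{8}$$
By definition, $J(\pi)-\mathcal L_\pi(g)=\langle\mu,g\rangle-\frac1c\Psi_\pi(cg-cr)$. Apply this formula at $\pi'$ and use Lemma 1(2), then (8):
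$$\begin{aligned}J(\pi')-\mathcal L_{\pi'}\big((1-\tfrac\zeta c)g\big)&=(1-\tfrac\zeta c)\langle\mu',g\rangle-\tfrac1c\big[\Psi_\pi(cg-cr)-\Psi_\pi(\zeta g)\big]\\&=\langle\mu',g\rangle-\tfrac1cD(\pi'\|\pi)-\tfrac1c\Psi_\pi(cg-cr).\end{aligned}$$
This proves (3). Similarly,
$$\begin{aligned}c\,[U_{-c}(\pi')-U_{-c}(\pi)]&=\Psi_\pi(-cr)-\Psi_\pi(\zeta g-cr)+\Psi_\pi(\zeta g),\\c\,[\mathcal L_\pi(0)-\mathcal L_\pi(\tfrac\zeta cg)]&=\Psi_\pi(-cr)-\Psi_\pi(\zeta g-cr)+\zeta\langle\mu,g\rangle.\end{aligned}$$
Subtracting and using (8) proves (4). Since $\zeta\le c$, convexity of $\mathcal L_\pi$ then gives (5).

Let $F_t=J(\pi_t)-\mathcal L_{\pi_t}(g_t)\le J^*$. The function $(1-\zeta/c)g_t$ belongs to $\mathcal F$, so its loss at $\pi_{t+1}$ is at least that of $g_{t+1}$. By (3) and (8),
$$F_{t+1}-F_t\ge\tfrac1\zeta D(\pi_t\|\pi_{t+1})+\big(\tfrac1\zeta-\tfrac1c\big)D(\pi_{t+1}\|\pi_t).$$
Summing over $t$ proves (6).

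Finally, let $q=\pi^{-cr}$. The gradient of $f\mapsto U_{-c}(\pi^f)$ at zero is $(\mu^\pi-\mu^q)/c$, while $\nabla\mathcal L_\pi(0)=\mu^q-\mu^\pi$. The last claim follows from convexity of $\mathcal L_\pi$. ∎

### B.2 Proof of Proposition 2

Fix $t$. Write $\pi=\pi_t$, $\mathcal L=\mathcal L^c_\pi$, $h(s)=1-\pi(a^*(s)|s)$ and $\bar m(s)=\mathbb E_{a\sim\pi}m(s,a)$, where $m(s,a^*(s))=0$. Then $\bar f^*=\bar m-m$ and $\bar m\ge m_0h$.

Both step-size conditions imply $\zeta B\le1$. The variance of $f_t(s,\cdot)$ under $\pi$ is at most its second moment about $f_t(s,a^*(s))$, which is at most $B^2h(s)$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
$$\log\frac{\pi_{t+1}(a|s)}{\pi(a|s)}=\zeta\bar f_t(s,a)-\log\mathbb E_{\pi}e^{\zeta\bar f_t(s,\cdot)}\ge\zeta\bar f_t(s,a)-\zeta^2B^2h(s).\tag{9}$$

**Part (a).** Let $\bar h_t=\langle d^{\pi^*},h\rangle$ and $D_t=D(\pi^*\|\pi_t)$. Let $e(q)$ be the $\mu^q$-mass of suboptimal actions. For the reward $h(s)\in[0,1]$, the advantage function of $\pi^*$ vanishes at optimal actions and is at least $-1/(1-\gamma)$ elsewhere. Hence $\langle d^q,h\rangle\ge\bar h_t-e(q)/(1-\gamma)$ for every $q$.

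Since $\mathrm{gap}-m\ge\Delta/2\ge m_0$ at suboptimal actions,
$$\langle\mu^q,\mathrm{gap}+\bar f^*\rangle\ge m_0\big[e(q)+\langle d^q,h\rangle\big]\ge(1-\gamma)m_0\bar h_t.$$
Also $\langle\mu^q,A^\pi\rangle=J^*-J(\pi)-\langle\mu^q,\mathrm{gap}\rangle$. Dropping the divergence in (2) therefore gives
$$\mathcal L(\bar f^*)\le J^*-J(\pi)-(1-\gamma)m_0\bar h_t.$$
Choosing $q=\pi^*$ in (2) gives
$$\mathcal L(\bar f_t)\ge J^*-J(\pi)-\langle\mu^{\pi^*},\bar f_t\rangle-D_t/c.$$
As $\mathcal L(\bar f_t)\le\mathcal L(\bar f^*)$, we get $\langle\mu^{\pi^*},\bar f_t\rangle\ge(1-\gamma)m_0\bar h_t-D_t/c$. Averaging (9) under $\mu^{\pi^*}$ and using the step-size bound,
$$D_t-D_{t+1}\ge\zeta\Big[\tfrac12(1-\gamma)m_0\bar h_t-D_t/c\Big].$$

Suppose that $\bar h_t>\frac{2D_0}{(1-\gamma)m_0}\big(\frac1c+\frac1{\zeta T}\big)$ for all $t<T$. By induction, $D_t\le D_0$ and $D_t-D_{t+1}>D_0/T$. This gives $D_T<0$, a contradiction. The claim follows because $J^*-J(\pi_t)=\langle\mu^{\pi^*},A^{\pi_t}\rangle\le\bar h_t/(1-\gamma)$.

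**Part (b).** Let $z_t=\max_sh(s)$ and
$$R_t=c\,[J^*-U_c(\pi_t)]=-\Psi_{\pi_t}(-c\,\mathrm{gap}).$$
The definition of $\Psi$ gives $0\le R_t\le D(\pi^*\|\pi_t)$. We show by induction that $R_t\le D_0$.

*Step 1: the critic improves on zero.* Let $\lambda=\underline d\,\xi/(2c\Delta)\le\frac12$, so that $c\lambda m\le\underline d\,\xi/4$. Since $r+\mathrm{gap}$ is a shaping term, the policy $q=\pi^{c(r-\lambda\bar f^*)}$ equals $\pi^u$ for
$$u=-c\,\mathrm{gap}+c\lambda m-c\lambda\bar m.$$
We have $-c\,\mathrm{gap}-\underline d\,\xi/4\le u\le0$, and hence $\Psi_\pi(u)\ge-D_0-\underline d\,\xi/4$. Lemma 1(4) gives $-D_0/\underline d-\xi/4\le W\le0$. For $a\ne a^*(s)$, therefore,
$$\log\frac{q(a|s)}{\pi(a|s)}=u+\gamma PW-W\le-c\Delta+\frac\xi4+\frac{D_0}{\underline d}+\frac\xi4=-\frac\xi2.$$
The gradient of $\mathcal L$ at $\lambda\bar f^*$ is $\mu^\pi-\mu^q$. By optimality of $f_t$ and convexity,
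$$\begin{aligned}\mathcal L(0)-\mathcal L(\bar f_t)&\ge\lambda\langle\mu^q-\mu^\pi,\bar f^*\rangle=\lambda\sum_sd^q(s)\sum_a\big[\pi(a|s)-q(a|s)\big]m(s,a)\\&\ge\lambda(1-e^{-\xi/2})\,m_0\,\underline d\,z_t=\sigma z_t.\end{aligned}$$

*Step 2: the actor improves $U_c$.* Let $p=\pi^{cr}$. Convexity of $\mathcal L$ at zero and $\langle\mu^\pi,\bar f_t\rangle=0$ give
$$\langle\mu^p,\bar f_t\rangle\ge\mathcal L(0)-\mathcal L(\bar f_t)\ge\sigma z_t.$$
Use $p$ as a candidate in the maximum defining $\Psi_{\pi_{t+1}}(cr)$, and apply (9):
$$R_t-R_{t+1}\ge\big\langle\mu^p,\log(\pi_{t+1}/\pi)\big\rangle\ge\zeta\sigma z_t-\zeta^2B^2z_t\ge\tfrac12\zeta\sigma z_t.\tag{10}$$
This closes the induction.

*Step 3: the rate.* If $z_t\le\frac12$, then $R_t\le-\log(1-z_t)\le2z_t$. Otherwise, $R_t\le D_0\le2D_0z_t$. So (10) yields
$$R_t\le D_0\exp\Big(-\frac{\zeta\sigma t}{4\max\{1,D_0\}}\Big).$$
Since $R_{t+1}\ge0$, (10) also gives $z_t\le2R_t/(\zeta\sigma)$, which proves the claim. This part did not use the bound on the rewards. ∎

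## C Proofs for Sec. 5

### C.1 Proof of Proposition 3

Let $M=\max_{|u|\le1}|\ell'(u)|$. At a policy $\pi$, write $L(f)=\min_b\mathbb E_\pi\ell(r-f-b)$ and $y_a=\ell'(r_a-b(\pi))$. Then $\mathbb E_\pi y=0$ and $|y_a|\le M$. Convexity of $\ell$ gives
$$L(f)\ge L(0)-\mathbb E_\pi[yf].\tag{11}$$

**Part (a).** Let $b_t=b(\pi_t)$, $h_t=1-\pi_t(1)$, $\tau=b_0-r_2\in(0,\Delta)$ and $\lambda=\tau/\Delta$. Assume inductively that $b_t\ge b_0$. Then $r_a-b_t+\lambda m_a\le-\tau/2$ for all $a\ne1$. Since $\lambda f^*$ equals $-\lambda m$ up to a constant,
$$L(0)-L(\lambda f^*)\ge\mathbb E_{\pi_t}\big[\ell(r-b_t)-\ell(r-b_t+\lambda m)\big]\ge\kappa h_t,$$
where $\kappa=\lambda m_0|\ell'(-\tau/2)|>0$. By (11) and optimality of $f_t$, we have $\mathbb E_{\pi_t}[yf_t]\ge\kappa h_t$.

Put $\tilde f=f_t-f_t(1)$ and take $\zeta\le\min\{1/B,\ \kappa/(2MB^2)\}$. Using $|e^x-1-x|\le x^2$ for $|x|\le1$,
$$\mathbb E_{\pi_{t+1}}\ell'(r-b_t)=\frac{\mathbb E_{\pi_t}[y\,e^{\zeta\tilde f}]}{\mathbb E_{\pi_t}e^{\zeta\tilde f}}\ge\frac{\zeta\kappa h_t-\zeta^2MB^2h_t}{e}\ge\frac{\zeta\kappa h_t}{2e}.$$
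Hence $b_{t+1}\ge b_t$, which closes the induction. The sequence $b_t\le r_1$ therefore converges. The left side above equals $\mathbb E_{\pi_{t+1}}[\ell'(r-b_t)-\ell'(r-b_{t+1})]$, which tends to zero by continuity of $\ell'$. Thus $h_t\to0$.

**Part (b).** Let $Z(b)=\sum_{a\ne2}\pi_0(a)\,\ell'(r_a-b)$, a decreasing function. By hypothesis $Z(r_2)<0$, so we can fix $\tau>0$ with $Z(r_2-\tau)<0$. Choose $\varepsilon\in(0,1)$ such that
$$\varepsilon M<\min\big\{|Z(r_2-\tau)|,\ \pi_0(2)\,\ell'(\tau)\big\}.$$
Consider $\pi\propto\pi_0e^{\theta x}$ with $\theta\le0$. The ratios $w_a=\pi(a)/\pi_0(a)$ satisfy $w_1\le w\le w_2$, where $w$ is their common value for $a\ge3$. Therefore
$$\mathbb E_\pi[yx]\le\sum_{a\ne2}\pi(a)y_a+\varepsilon wM.$$

- If $b(\pi)\ge r_2-\tau$, then since $y_1\ge0$, the sum is at most $wZ(b(\pi))\le wZ(r_2-\tau)$.
- If $b(\pi)<r_2-\tau$, the sum equals $-\pi(2)y_2\le-w\,\pi_0(2)\,\ell'(\tau)$.

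In both cases $\mathbb E_\pi[yx]<0$. So $L(\omega x)<L(0)$ for small negative $\omega$, while (11) gives $L(\omega x)\ge L(0)$ for $\omega\ge0$. The fitted coefficient $\omega(\theta)$ is thus negative. It is continuous in $\theta$, because the objective is continuous in $\theta$ and is strictly convex and coercive in $(\omega,b)$.

The iterates $\theta_{t+1}=\theta_t+\zeta\omega(\theta_t)$ start at zero, decrease, and cannot have a finite limit. Hence $\theta_t\to-\infty$ and $\pi_t(2)\to1$. ∎

### C.2 Proof of Proposition 4

For $\ell_{-c}$ we have $b(\pi_0)=-\frac1c\log\frac{e^{-c}+e^{-cv}+1}3$, which is below $v$ because $v>v_c$. Prop. 3(b) gives convergence to arm 2, and $v<(1+v)/3=J(\pi_0)$.

For $\theta\ge0$ we have $\pi(1)\ge\pi(3)$, so
$$\mathrm{Cov}_\pi(x,r)=\pi(1)\pi(2)(1-v)+\pi(1)\pi(3)\,\varepsilon-\pi(2)\pi(3)(1-\varepsilon)v>0.$$
The Adv-MSE coefficient is therefore positive. So is the coefficient $\pi(1)/\mathbb E_\pi[x^2]$ of the squared loss without an intercept. Both are continuous in $\theta$, so $\theta_t\to+\infty$ in both cases. ∎

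### C.3 Proof of Proposition 5

**Construction.** Fix $v\in(v_c,\frac12)$ and let $k=c(v-v_c)>0$. The actions are pairs $(i,j)\in\{0,1\}^2$.

- The start state pays zero. It leads to $s_L$ if $i=1$ and to $s_R$ if $i=0$.
- In $s_L$, the reward is $v$ if $i=1$ and $j$ if $i=0$.
- In $s_R$, the reward is $j$ if $i=1$ and $v$ if $i=0$.
- Both $s_L$ and $s_R$ lead to an absorbing state with zero reward.

The critic equals $\omega_1i$ at the start state, $\omega_2i$ at $s_L$ and $s_R$, and zero at the absorbing state. Let $S$ be the logistic function. A log-linear policy with parameter $\theta=(\theta_1,\theta_2)$ chooses $j$ uniformly. It chooses $i=1$ with probability $p_1=S(\theta_1)$ at the start, and with probability $p_2=S(\theta_2)$ at $s_L$ and $s_R$.

The update is $\theta'=\theta+\zeta\omega(\theta)$. The fit at the start state is exact up to a constant, so
$$\omega_1=\gamma\,(\tfrac12-v)(1-2p_2).$$
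Differentiating the loss at $s_L$ and $s_R$ shows that $\omega_2$ is the unique root in $\omega$ of
$$\Gamma(p_1,\theta_2,\omega)=p_1S(\theta_2+c\omega-k)+(1-p_1)S(\theta_2+c\omega+k)-S(\theta_2).$$
Since $\partial_\omega\Gamma>0$ and $\partial_{p_1}\Gamma<0$, the root is smooth on $[0,1]\times\mathbb R$ and strictly increasing in $p_1$. Moreover,
$$\Gamma(\tfrac12,\theta_2,0)=\frac{\sinh\theta_2}{2}\Big[\frac1{\cosh\theta_2+\cosh k}-\frac1{\cosh\theta_2+1}\Big].$$
So at $p_1=\frac12$, the root $\omega_2$ has the sign of $\theta_2$. The update is symmetric under $\theta\mapsto-\theta$.

**The origin is never reached.** Suppose that $\theta'=0$. If $\theta_2>0$, then $\theta_1=-\zeta\omega_1>0$. This gives $\omega_2>0$ and $\theta_2'>0$, a contradiction. The case $\theta_2<0$ is symmetric, and $\theta_2=0$ forces $\theta=0$.

**The origin repels.** At the origin, $\partial_1\omega_1=0$, $\partial_2\omega_1<0$ and $\partial_1\omega_2>0$. Also $\partial_2\omega_2>0$, because $\partial_{\theta_2}\Gamma=S'(k)-S'(0)<0$. The Jacobian $N$ of $\omega$ thus has positive trace and determinant, so both eigenvalues of $I+\zeta N$ have modulus above one. In a suitable norm, there are $\alpha,\delta,C>0$ with
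$$(1+\alpha)\|\theta\|\le\|\theta'\|\le C\|\theta\|\qquad\text{whenever }\|\theta\|\le\delta.$$

**Contradiction.** Suppose that $D(\pi_t\|\pi_{t+1})\to0$. The start state and the pair $\{s_L,s_R\}$ have fixed positive occupancy, so by Pinsker's inequality the increments of $(p_1,p_2)$ tend to zero.

Every visit to the $\delta$-ball ends with an exit step of length at least $\alpha\delta/C$ inside a fixed bounded set. Such a step moves $(p_1,p_2)$ by at least a fixed amount. Hence the orbit visits this ball only finitely often.

Suppose that $\theta_2\to0$ along a subsequence. Vanishing increments force $\omega_2\to0$ along it, and hence $p_1\to\frac12$. This would give $\theta\to0$, which we have excluded. So $\theta_2$ is eventually bounded away from zero. As the increments vanish, its sign is eventually constant, and by symmetry we may take it to be positive.

Then $\omega_1$ is eventually below a negative constant, so $p_1\to0$. Since $|(\log S')'|\le1$,
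$$\Gamma\big(p_1,\theta_2,-\tfrac k{2c}\big)\ge S'(\theta_2)\Big[(1-p_1)\tfrac k2e^{-k/2}-p_1\tfrac{3k}2e^{3k/2}\Big]>0$$
for all small $p_1$ and all $\theta_2$. Eventually $\omega_2<-k/(2c)$, so $\theta_2\to-\infty$. This contradicts its positivity. ∎

### C.4 Proof of Proposition 6

**Part (a).** Since $\langle\mu^{\pi^*},A^{\pi_0}\rangle>0$, the numbers $A^{\pi_0}(s,a^*(s))$ take both signs. Let $b_s$ be the best constant fit in state $s$. With two actions, $y_s=\ell'(Q^{\pi_0}(s,a^*(s))-b_s)$ has the sign of $A^{\pi_0}(s,a^*(s))$. We can therefore choose weights $\alpha_s>0$ with
$$\sum_sd^{\pi_0}(s)\,\pi_0(a^*(s)|s)\,y_s\,\alpha_s=0.$$
The feature $x(s,a)=\alpha_s\mathbf 1\{a=a^*(s)\}$ satisfies Assumption 1. The displayed equation is the first-order condition for the coefficient $\omega=0$, which is the unique minimizer by strict convexity.

**Part (b).** We may assume that $\epsilon\le\Delta/(2H^2)$. While a layer is updated, its action values stay fixed and its state distribution is that of $\pi_0$. The method is therefore (RDA) on a contextual bandit with $\underline d\ge d_0$.

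If all later layers have reached accuracy $\epsilon$, then $0\le Q^*-Q^\pi\le H^2\epsilon\le\Delta/2$ on this layer. The bandit thus has optimal actions $a^*(s)$ and gaps at least $\Delta/2$. Shrink $f^*$ so that its margins are at most $\Delta/4$. Prop. 2(b) applies with gap $\Delta/2$ and $\xi\ge c\Delta/4$, with constants independent of $\epsilon$. Backward induction over the layers completes the proof. ∎

### C.5 Helper lemma

**Lemma 2.** If $\gamma=0$ and $\mathcal F$ is linear, then the critics fitted by the $\ell$-method satisfy $|f(s,a)-f(s,a')|\le B$, where $B$ depends only on $\mathcal F$ and $r$.

*Proof.* Let $\mathcal V$ be the span of $\mathcal F$ and all functions of the state alone. Let $\delta=r-f-b$ be the optimal residual. By first-order optimality, the vector with entries $\rho(s)\pi(a|s)\,\ell'(\delta(s,a))$ lies in $\mathcal V^\perp$. It has the same sign pattern as $\delta$, including zeros.

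Fix one representative $y\in\mathcal V^\perp$ for each of the finitely many sign patterns occurring in $\mathcal V^\perp$. For the representative matching $\delta$,
$$\sum_{s,a}|y(s,a)|\,|\delta(s,a)|=\langle y,\delta\rangle=\langle y,r\rangle,$$
and $\delta$ vanishes wherever $y$ does. Hence $\delta$ is bounded independently of $\pi$ and $\ell$, and so is $f+b=r-\delta$. ∎
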